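\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}
\newtheorem{Lemma}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Th]{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}

\title{On simulating a bit assisted by maximal entanglement\\ with a trit and shared randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shared entanglement enlarges the set of classical channels that can be realized by sending a single bit. Frenkel and Weiner showed that, for finite input and output alphabets and a maximally entangled state of any finite dimension, each of these channels can also be realized with a four-letter message and shared randomness. Their proof combines a trace inequality with the Supply--Demand Theorem.

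We give a simpler proof that needs neither. It is an explicit protocol, built from the parallelogram law and one step of rejection sampling. Under the same assumptions, the protocol uses only three letters, which is the best possible bound.
\end{abstract}

\section{Introduction}

An entangled state carries no message from one of its holders to the other, but it can change what they are able to do with a message. Suppose that Alice receives an input $x$, measures her half of the state, and sends one bit to Bob. Bob, who has no input of his own, lets this bit select a measurement on his half and announces the outcome $y$. Together they have realized a classical channel from $x$ to $y$. Cubitt, Leung, Matthews and Winter \cite{CLMW} showed that such a channel may be impossible to realize with one bit and shared randomness.

How many letters are needed, then, to do without the entanglement? Frenkel and Weiner \cite[Theorem 3]{FW} proved that four are enough if the state is maximally entangled, whatever its finite dimension. We give a simpler proof of their theorem, which also lowers the number of letters to three.

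\subsection{Game interpretation}

Suppose that Alice and Bob receive a reward depending on $x$ and $y$. Its expectation is linear in the channel they realize. Our result therefore implies that in every such game a classical trit is worth at least as much as a bit assisted by a maximally entangled state. An unassisted bit can be worth strictly less, as in the treasure game of \cite{FW}, which we check in the Appendix. So three letters cannot be reduced to two.

The classical strategy is easy to describe. The players share a random list of three possible outputs, and Alice tells Bob which one to announce. We show that the desired output distribution is an equal mixture of two parts. Alice obtains the first part by choosing between the first two entries of the list. The second part is at most twice the distribution of the third entry, so she obtains it by accepting or rejecting that entry. She accepts with probability exactly $1/2$, which is the weight that the mixture requires.

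\subsection{Earlier work}

No bound on the number of letters holds when a bit is assisted by a general non-signaling resource \cite{CLMW}. Tavakoli \cite{T} recently showed that none holds for a \emph{trit} assisted by maximally entangled states either. For a bit assisted by an arbitrary quantum state, Frenkel and Weiner conjectured that four letters suffice, and suggested that three might \cite{FW}. We confirm the three-letter statement for maximally entangled states only. In that case, the recent papers \cite{S,T} quote the four-letter bound, and we know of no earlier proof of it other than the original one.

That proof, following the method of \cite{FW15}, also uses a shared list of outputs. The list consists of two independent pairs, each with the distribution called $p_{\one}$ below. A trace inequality, obtained from the Cauchy--Schwarz and arithmetic--geometric mean inequalities, verifies a Hall-type condition for every set of outputs. The Supply--Demand Theorem then shows that a suitable encoding exists. We keep the idea of a list and the distribution $p_{\one}$, but we write the encoding down directly.

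Our other ingredients also have precedents. The splitting of two traces into weights on pairs of outcomes, followed by a comparison with $p_{\one}$, is modeled on the lower bound of Nussbaum and Szko{\l}a for quantum hypothesis testing \cite{NS}. They use the inequality $|u|^2+|v|^2\ge |u+v|^2/2$. We keep the missing term $|u-v|^2/2$ and observe that it gives a probability distribution with known marginals. For projective measurements, Lemma~\ref{lem} is the familiar expression of a pinching as an average of unitary conjugations; see e.g.\ \cite{B}. Rejection sampling goes back to von Neumann \cite{vN}. Degorre, Laplante and Roland \cite{DLR} simulated singlet correlations by accepting one shared sample or else falling back on another.

\section{Preliminaries}

We use the notation of \cite{FW}. All alphabets are finite. A \emph{channel} from $X$ to $Y$ is a family of probability distributions $\mathcal N(\cdot|x)$ on $Y$, indexed by $x\in X$. The set $C_n^{SR}(X\to Y)$ is the convex hull of the channels that factor through an $n$-letter alphabet. Its elements are the channels realizable with an $n$-letter message and shared randomness. Clearly $C_n^{SR}\subseteq C_{n+1}^{SR}$.

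A \emph{partition of unity} is a finite family of positive semidefinite $d\times d$ matrices with sum $\one$. We write $\tau=\frac1d\tr$, so that $\tau(\one)=1$, $\tau(AB)=\tau(BA)$, and $\tau(AB)\ge0$ whenever $A,B\ge 0$.

In suitable orthonormal bases, a \emph{maximally entangled state} is given by the vector $\Psi=d^{-1/2}\sum_{j=1}^d e_j\otimes e_j$, where $d<\infty$. It satisfies $\langle\Psi,(A\otimes B)\Psi\rangle=\tau(A^{\mathsf T}B)$. A two-part resource $\omega$ is realizable with this state if
\[
\omega(y_1,y_2|x_1,x_2)=\big\langle\Psi,(A^{x_1}_{y_1}\otimes B^{x_2}_{y_2})\Psi\big\rangle
\]
for some partitions of unity $(A^{x_1}_{y_1})_{y_1}$ and $(B^{x_2}_{y_2})_{y_2}$.

The set $C_2^\omega(X\to Y)$ consists of the channels obtained as follows. Alice feeds $x_1$ into $\omega$ with probability $\mathcal N_{in1}(x_1|x)$, receives $y_1$, and sends $r\in\{+,-\}$ with probability $\mathcal N_{enc}(r|x,y_1)$. Bob feeds $x_2$ into $\omega$ with probability $\mathcal N_{in2}(x_2|r)$, receives $y_2$, and outputs $y$ with probability $\mathcal N_{dec}(y|r,y_2)$. Put
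\begin{align*}
F^x_r&=\sum_{x_1,y_1}\mathcal N_{enc}(r|x,y_1)\,\mathcal N_{in1}(x_1|x)\,(A^{x_1}_{y_1})^{\mathsf T},\\
E^r_y&=\sum_{x_2,y_2}\mathcal N_{dec}(y|r,y_2)\,\mathcal N_{in2}(x_2|r)\,B^{x_2}_{y_2}.
\end{align*}
Then $(F^x_+,F^x_-)$, $(E^+_y)_{y\in Y}$ and $(E^-_y)_{y\in Y}$ are partitions of unity, and the realized channel is
\begin{equation}\label{channel}
\mathcal N(y|x)=\tau(F^x_+E^+_y)+\tau(F^x_-E^-_y).
\end{equation}
This is the standard form that is also the starting point in \cite{FW}.

\section{Main result}

We first write a two-outcome measurement in terms of a single unitary matrix.

\begin{Lemma}\label{lem}
For every partition of unity $(F_+,F_-)$ there is a unitary $U$ such that the matrices $K_\pm=(\one\pm U)/2$ satisfy
\begin{equation}\label{kraus}
K_\pm^*K_\pm=K_\pm K_\pm^*=F_\pm
\end{equation}
and, for every matrix $E$,
\begin{equation}\label{para}
K_+EK_+^*+K_-EK_-^*=\tfrac12\,(E+UEU^*).
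\end{equation}
\end{Lemma}

\begin{proof}
In a suitable orthonormal basis, $F_+=\operatorname{diag}(\cos^2\theta_j)$ and $F_-=\operatorname{diag}(\sin^2\theta_j)$. Then \eqref{kraus} holds with $U=\operatorname{diag}(e^{2i\theta_j})$. Equation \eqref{para} is the parallelogram law: on expanding, the terms $UE$ and $EU^*$ cancel.
\end{proof}

\begin{Th}\label{main}
Let $X$ and $Y$ be finite alphabets, and let $\omega$ be realizable with a maximally entangled state of any finite dimension. Then
\[
C_2^\omega(X\to Y)\subseteq C_3^{SR}(X\to Y).
\]
In particular, $C_2^\omega(X\to Y)\subseteq C_4^{SR}(X\to Y)$.
\end{Th}

\begin{proof}
Let $\mathcal N$ be as in \eqref{channel}. For a matrix $K$ and $a,b\in Y$, put
\[
p_K(a,b)=\tau(KE^+_aK^*E^-_b)\ge0 .
\]
The marginals of $p_K$ are
\begin{equation}\label{marg}
\sum_b p_K(a,b)=\tau(K^*KE^+_a),\qquad \sum_a p_K(a,b)=\tau(KK^*E^-_b).
\end{equation}
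Thus, for unitary $K$, we get a probability distribution on $Y^2$ with marginals $\tau(E^+_a)$ and $\tau(E^-_b)$. Let $\mu(y)=\frac12\tau(E^+_y+E^-_y)$ be the average of these two marginals.

Fix an input $x$. Take $U$ and $K_\pm$ from Lemma~\ref{lem}, applied to $(F^x_+,F^x_-)$, and write $q_\pm=p_{K_\pm}$. By \eqref{para},
\begin{equation}\label{mix}
q_++q_-=\tfrac12\,p_{\one}+\tfrac12\,p_U .
\end{equation}
Consider the following \emph{selection rule}: from a pair $(a,b)$, select the first or the second entry with probabilities proportional to $q_+(a,b)$ and $q_-(a,b)$. (If both vanish, select the first.) When the pair has distribution $q_++q_-$, the selected entry equals $y$ with probability
\[
\sum_b q_+(y,b)+\sum_a q_-(a,y)=\tau(F^x_+E^+_y)+\tau(F^x_-E^-_y)=\mathcal N(y|x),
\]
by \eqref{marg} and \eqref{kraus}. Let $\nu_{\one}$ and $\nu_U$ be the distributions of the entry selected by the same rule when the pair has distribution $p_{\one}$ and $p_U$, respectively. Then \eqref{mix} gives
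\[
\mathcal N(y|x)=\tfrac12\,\nu_{\one}(y)+\tfrac12\,\nu_U(y).
\]
Moreover, $y$ can be selected only if it is one of the two entries, so
\[
\nu_U(y)\le\tau(E^+_y)+\tau(E^-_y)=2\mu(y).
\]

Here is the protocol. Alice and Bob share a pair $(a,b)$ with distribution $p_{\one}$ and an independent element $c$ with distribution $\mu$. Neither distribution depends on $x$. On input $x$, Alice selects $c$ with probability $\nu_U(c)/(2\mu(c))\le1$. Otherwise she applies the selection rule to $(a,b)$. She sends the position of her selection in the list $(a,b,c)$, which takes three letters, and Bob outputs the entry in that position.

The probability that Alice selects the third entry and that it equals $y$ is $\nu_U(y)/2$. Summing over $y$, she selects the third entry with probability $1/2$, and this event is independent of $(a,b)$. Hence Bob outputs $y$ with probability $\frac12\nu_U(y)+\frac12\nu_{\one}(y)=\mathcal N(y|x)$.
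\end{proof}

\begin{Rem}
Maximal entanglement enters through the fact that $\tau$ is a trace. This makes the weights $p_K$ nonnegative and gives both marginals in \eqref{marg}. For a general state, the natural substitute for $p_{\one}(a,b)$ is $\operatorname{Re}\tr(\rho_BE^+_aE^-_b)$, where $\rho_B$ is Bob's reduced state. As noted in \cite{FW}, this can be negative. Our argument does not settle the conjecture of Frenkel and Weiner for arbitrary states.
\end{Rem}

\appendix
\section{Two letters do not suffice}

For completeness, we verify the example of \cite{FW} in the form \eqref{channel}. The input $x$ is a uniformly random two-element subset of $Y=\{1,2,3,4\}$, and the players win if $y\in x$. A deterministic one-bit strategy has at most two possible outputs, so it loses on at least one of the six inputs. By convexity, every channel in $C_2^{SR}(X\to Y)$ wins with probability at most $5/6$.

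Now let $d=2$. Let $E^+_1$, $E^+_2$, $E^-_3$, $E^-_4$ be the orthogonal projections onto the lines spanned by $e_1$, $e_2$, $e_1+e_2$, $e_1-e_2$, respectively, and let the other $E^\pm_y$ be zero. On the inputs $\{1,2\}$ and $\{3,4\}$, the players win with certainty by taking $F^x_+=\one$ and $F^x_-=\one$, respectively.

For $x=\{a,b\}$ with $a\le2<b$, the matrix $D=E^+_a-E^-_b$ has $\tr D=0$ and $\tr D^2=1$, so its eigenvalues are $\pm1/\sqrt2$. Let $F^x_\pm$ be the corresponding spectral projections. The probability of winning on this input is
\[
\tau(F^x_+E^+_a)+\tau(F^x_-E^-_b)=\tau(E^-_b)+\tau(F^x_+D)=\frac12+\frac1{2\sqrt2}.
\]
The overall probability of winning is therefore $(4+\sqrt2)/6>5/6$. The channel is realized on two maximally entangled qubits, with Alice measuring $(F^x_\pm)^{\mathsf T}$ and Bob measuring $(E^r_y)_y$ on receiving her outcome $r$. So $C_3^{SR}$ cannot be replaced by $C_2^{SR}$ in Theorem~\ref{main}.

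\end{document}
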